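# Monotone chaining and the invariance principle for absolutely regular empirical processes

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – Consider a strictly stationary sequence with summable $\beta$-mixing coefficients. Doukhan, Massart and Rio (1995) proved that its empirical process satisfies the invariance principle over any class of functions in $\mathcal L_{2,\beta}(P)$ whose entropy with bracketing in that space has an integrable square root. We give a short proof of this theorem under the same assumptions. The chaining is run separately along increasing lower brackets and decreasing upper brackets, so that only lower deviations of nonnegative functions have to be controlled. As a result, the proof of equicontinuity uses neither truncation nor coupling. The argument also allows the brackets to be measured in a weaker, weighted $\mathcal L_2$-norm.

*Key words:* Absolute regularity, empirical processes, entropy with bracketing, invariance principle, one-sided inequalities.

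RÉSUMÉ. – Nous donnons une preuve courte du principe d'invariance de Doukhan, Massart et Rio (1995), sous leurs hypothèses : stationnarité stricte, coefficients de $\beta$-mélange sommables, et condition intégrale sur l'entropie avec crochets dans $\mathcal L_{2,\beta}(P)$. Deux chaînages monotones donnent l'équicontinuité sans troncature ni couplage.

## 1. INTRODUCTION

Consider observations $\xi_i$, $i\in\mathbb Z$, which take their values in a Polish space $\mathcal X$ and form a strictly stationary sequence. Write $P$ for the law of $\xi_0$ and $Pf=\int f\,dP$, and put

$$Z_n(f)=\frac1{\sqrt n}\sum_{i=1}^n\big(f(\xi_i)-Pf\big).$$

The problem is to approximate $Z_n$ by a Gaussian process, uniformly over a class $\mathcal F$ of functions.

### The independent case

Ossiander (1987), extending work of Dudley (1978), showed that this is possible when the entropy with bracketing of $\mathcal F$ in $\mathcal L_2(P)$ has an integrable square root. The obstacle to plain chaining is that a bound on $Pg^2$ gives no exponential bound on $|Z_n(g)|$. Her remedy, which goes back to Bass (1985), is adaptive truncation: at each point of $\mathcal X$, the chain is stopped as soon as the bracket becomes too wide. This device is also the basis of the later treatments by Andersen *et al.* (1988), Pollard (2002), and van de Geer and Lederer (2013).

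For a nonnegative function, however, only the upper tail causes trouble. If $g\ge0$ and $\lambda\ge0$, independence gives the classical inequality

$$\mathbb E\exp(-\lambda Z_n(g))\le\exp(\lambda^2Pg^2/2)\tag{1.1}$$

[see for instance Maurer (2003)]. Our starting point is that lower tails are enough. Approximate $f$ by lower brackets $l_0\le l_1\le\cdots$ and by upper brackets $u_0\ge u_1\ge\cdots$. Both $f-l_0$ and $u_0-f$ are then sums of nonnegative increments. Plain chaining with (1.1) bounds $Z_n(f-l_0)$ and $Z_n(u_0-f)$ from below. Up to a small error, this traps $Z_n(f)$ between $Z_n(l_0)$ and $Z_n(u_0)$, and only finitely many functions are left.

### The absolutely regular case

The coefficient of absolute regularity of two $\sigma$-fields [Volkonskii and Rozanov (1959)] is

$$\beta(\mathcal A,\mathcal B)=\frac12\sup\sum_{i,j}\big|\mathbb P(A_i\cap B_j)-\mathbb P(A_i)\mathbb P(B_j)\big|,\tag{1.2}$$

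where $(A_i)$ and $(B_j)$ range over the finite partitions in $\mathcal A$ and in $\mathcal B$.

Doukhan, Massart and Rio (1995) extended Ossiander's theorem to sequences with summable coefficients. They treat finite classes of bounded functions by Berbee's coupling and Bernstein's inequality. They then regularize the entropy, tune truncation levels and block lengths to the mixing rate, and estimate the six terms of a stopped chain. A further truncation handles unbounded classes. Dedecker and Louhichi (2002) put this scheme in a general form, and Rio (2017, Chapter 8) gives an account of the subject. The same chaining is used by Dedecker, Kroll, Merlevède and Wendler (2026) for strongly mixing data.

We show that the one-sided argument survives under absolute regularity. If $g\ge0$, a block average of $Pg-g(\xi_i)$ is at most $Pg$. Its exponential is therefore bounded, however large $g$ may be, and (1.2) applies to it directly. This yields a purely sub-Gaussian maximal inequality, valid for every $n$ (Lemma 2). The chaining then reduces to one telescoping sum.

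Several ingredients are borrowed. Nested brackets occur in Ossiander's proof, and van de Geer and Lederer form the same running maxima as we do before they truncate. Blocking is due to Bernstein (1927), and bounding a maximum by a sum of exponentials is standard. The weighted covariance inequality comes from Delyon (1990) and Viennet (1997), and Rio (1998, 2017) used the associated norm for empirical processes. What appears to be new is the removal of truncation by two one-sided chains, together with Lemma 2.

All the facts about mixing sequences used in the proof are established below, including finite-dimensional convergence. Apart from elementary probability, we rely on three general results, stated in section 4: Dudley's criterion for Gaussian processes, Skorohod's representation, and the transfer theorem.

## 2. STATEMENT OF RESULTS

As in Doukhan, Massart and Rio (1995), the probability space carries a variable $U$ which is uniform on $[0,1]$ and independent of the observations. Functions on $\mathcal X$ are real-valued and Borel, and inequalities between them hold pointwise. Outer expectation is written $\mathbb E^*$.

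Set $\beta_0=1$ and $\beta_k=\beta(\sigma(\xi_i:i\le0),\sigma(\xi_i:i\ge k))$ for $k\ge1$. Our standing assumption is

$$\kappa=\sum_{k\ge0}\beta_k<\infty.\tag{2.1}$$

Since $(\beta_k)$ is nonincreasing, it follows that

$$1+q\beta_q\le\kappa\quad(q\ge1),\qquad \lim_{q\to\infty}q\beta_q=0.\tag{2.2}$$

*Bracketing.* – In a normed space of functions, a $\delta$-bracket is a set $[l,u]=\{f:l\le f\le u\}$, where $l\le u$ belong to the space and $\|u-l\|\le\delta$. The entropy with bracketing of a nonempty class $\mathcal F$ at scale $\delta$ is the logarithm of the least number of $\delta$-brackets which cover $\mathcal F$.

### Two norms

For $0<t<1$, put $Q_f(t)=\inf\{s\ge0:P(|f|>s)\le t\}$ and $\beta^{-1}(t)=\#\{k\ge0:\beta_k>t\}$. The space $\mathcal L_{2,\beta}(P)$ consists of the functions for which

$$\|f\|_{2,\beta}^2=\int_0^1\beta^{-1}(t)\,Q_f^2(t)\,dt=\sum_{k\ge0}\int_0^{\beta_k}Q_f^2(t)\,dt\tag{2.3}$$

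is finite. This norm enters the proof only through the following known result, which is proved in Appendix A.

PROPOSITION 1. – *Under (2.1), there is a $P$-integrable function $w\ge1$ such that the norm $\|f\|_w=(P(wf^2))^{1/2}$ satisfies, for all $f\in\mathcal L_2(P)$,*

$$\sum_{k\in\mathbb Z}\big|\operatorname{Cov}(f(\xi_0),f(\xi_k))\big|\le\|f\|_w^2\le4\|f\|_{2,\beta}^2.$$

We fix the weight $w$ constructed in Appendix A and set $\mathcal L_2(wP)=\{f:\|f\|_w<\infty\}$. For $f$ in this space and any finite set $I\subset\mathbb Z$,

$$P|f|\le\|f\|_w,\qquad\operatorname{Var}\sum_{i\in I}f(\xi_i)\le|I|\,\|f\|_w^2.\tag{2.4}$$

By dominated convergence,

$$\lim_{n\to\infty}\operatorname{Var}Z_n(f)=\sum_{k\in\mathbb Z}\operatorname{Cov}(f(\xi_0),f(\xi_k))=:\Gamma(f,f).\tag{2.5}$$

This limit is a nonnegative quadratic form, and $\Gamma(f,g)$ denotes its polarization. The seminorm $\|f\|_\Gamma=\Gamma(f,f)^{1/2}$ is at most $\|f\|_w$.

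The next statement is the finite-dimensional central limit theorem. It is due to Ibragimov (1962) for bounded functions and to Doukhan, Massart and Rio (1994) on $\mathcal L_{2,\beta}(P)$. Appendix B contains a proof.

PROPOSITION 2. – *Under (2.1), the finite-dimensional laws of $\{Z_n(f):f\in\mathcal L_2(wP)\}$ converge to centered Gaussian laws with covariance $\Gamma$.*

### The main result

We write $H_\beta(\delta)$ and $H_w(\delta)$ for the entropies with bracketing of $\mathcal F$ in $\mathcal L_{2,\beta}(P)$ and in $\mathcal L_2(wP)$.

THEOREM 1 [Doukhan, Massart and Rio (1995)]. – *Suppose that the strictly stationary sequence $(\xi_i)$ satisfies (2.1), and that $\mathcal F\subset\mathcal L_{2,\beta}(P)$ satisfies*

$$\int_0^1\sqrt{H_\beta(t)}\,dt<\infty.\tag{2.6}$$

*(i) For each $f\in\mathcal F$, the series in (2.5) converges absolutely. Its sum is a nonnegative quadratic form, and $\|f\|_\Gamma\le2\|f\|_{2,\beta}$.*

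*(ii) There are centered Gaussian processes $Z^{(n)}$ on $\mathcal F$ with covariance $\Gamma$, whose paths are a.s. uniformly continuous for $\|\cdot\|_\Gamma$ (hence for $\|\cdot\|_{2,\beta}$), such that*

$$\sup_{f\in\mathcal F}|Z_n(f)-Z^{(n)}(f)|\longrightarrow0\quad\text{in outer probability.}$$

Section 3 gives the maximal inequality for finite classes, and section 4 proves Theorem 1. Section 5 records that $H_w$ may replace $H_\beta$. The central step is the following pair of one-sided bounds, in which $\mathcal F$ need not be bounded.

THEOREM 2. – *Assume (2.1). Let $\mathcal F\subset\mathcal L_2(wP)$ and $\sigma>0$ be such that*

$$\varphi(\sigma)=\int_0^\sigma\sqrt{1+H_w(t)}\,dt<\infty.\tag{2.7}$$

*Take a cover of $\mathcal F$ by $e^{H_w(\sigma)}$ $\sigma$-brackets of $\mathcal L_2(wP)$, and assign to each $f\in\mathcal F$ a bracket $[l_f,u_f]$ of this cover which contains it. For every $n\ge1$, there are integrable random variables $R_n$ and $R_n'$, each with expectation at most $49\kappa\varphi(\sigma)$, such that*

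$$Z_n(l_f)-R_n\le Z_n(f)\le Z_n(u_f)+R_n'\qquad\text{for all }f\in\mathcal F.$$

## 3. A ONE-SIDED MAXIMAL INEQUALITY FOR FINITE CLASSES OF NONNEGATIVE FUNCTIONS

We first put (1.2) in its familiar conditional form.

LEMMA 1. – *Let $\mathcal A$ and $\mathcal B$ be $\sigma$-fields, and let $Y_1,\dots,Y_N$ be $\mathcal B$-measurable with values in $[0,1]$. Then*

$$\mathbb E\max_{i\le N}\big(\mathbb E(Y_i\mid\mathcal A)-\mathbb EY_i\big)\le\beta(\mathcal A,\mathcal B).$$

*Proof.* – By uniform approximation, we may assume that $Y_i=\sum_jy_{ij}\mathbb 1_{B_j}$, where $(B_j)$ is a finite partition in $\mathcal B$ and $0\le y_{ij}\le1$. Let $A_i\in\mathcal A$ be the event that $i$ is the first index at which the maximum is attained. The numbers $c_{ij}=\mathbb P(A_i\cap B_j)-\mathbb P(A_i)\mathbb P(B_j)$ add up to zero, so the left-hand side equals

$$\sum_{i,j}y_{ij}c_{ij}\le\sum_{i,j}c_{ij}^+=\frac12\sum_{i,j}|c_{ij}|\le\beta(\mathcal A,\mathcal B).\qquad\blacksquare$$

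LEMMA 2. – *Assume (2.1). Let $\mathcal G$ be a finite class of nonnegative functions with $\|g\|_w\le\delta$ for all $g\in\mathcal G$, and let $L\ge\max(1,\log|\mathcal G|)$. Then, for every $n\ge1$,*

$$\mathbb E\max_{g\in\mathcal G}\big(-Z_n(g)\big)\le6\kappa\,\delta\sqrt L.$$

*Proof.* – By homogeneity we take $\delta=1$, so that $Pg\le1$. Since $-Z_n(g)\le\sqrt n\,Pg\le\sqrt n$, we may assume that $L\le n$.

Put $q=\lceil\sqrt{n/L}\,\rceil$ and $m=\lceil n/q\rceil$. For $1\le j\le m$, define

$$X_j(g)=\frac1q\sum_{(j-1)q<i\le jq\wedge n}\big(Pg-g(\xi_i)\big).$$

These variables are centered, and $\mathbb EX_j(g)^2\le1/q$ by (2.4). Because $g\ge0$, we also have $X_j(g)\le1$. The inequality $e^x\le1+x+x^2$, valid for $x\le1$, gives

$$\mathbb Ee^{X_j(g)}\le1+1/q.$$

Let $\mathcal A_j=\sigma(\xi_i:i\le jq)$ for $j\in\mathbb Z$, and set

$$D_j=\max_{g\in\mathcal G}\mathbb E\big(e^{X_j(g)}\mid\mathcal A_{j-2}\big)-1.$$

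The variables $e^{X_j(g)}$ lie in $[0,e]$ and depend only on the $\xi_i$ with $i>(j-1)q$. Hence, by Lemma 1,

$$\mathbb ED_j\le1/q+e\beta_q.\tag{3.1}$$

Moreover $X_j(g)-D_j$ is $\mathcal A_j$-measurable, and

$$\mathbb E\big(e^{X_j(g)-D_j}\mid\mathcal A_{j-2}\big)\le(1+D_j)e^{-D_j}\le1.$$

Let $J$ be the set of odd indices, or the set of even indices, in $\{1,\dots,m\}$. Successive conditioning shows that $\mathbb E\exp\sum_{j\in J}(X_j(g)-D_j)\le1$ for each $g$. By Jensen's inequality,

$$\mathbb E\max_{g\in\mathcal G}\sum_{j\in J}\big(X_j(g)-D_j\big)\le\log\sum_{g\in\mathcal G}\mathbb E\exp\sum_{j\in J}\big(X_j(g)-D_j\big)\le L.$$

Now $-Z_n(g)=qn^{-1/2}\sum_jX_j(g)$, and $D_j$ does not depend on $g$. Adding the bounds for the two parities and using (3.1), we obtain

$$\mathbb E\max_{g\in\mathcal G}\big(-Z_n(g)\big)\le\frac{2qL+m(1+eq\beta_q)}{\sqrt n}.$$

Since $q\le2\sqrt{n/L}$ and $m\le2\sqrt{nL}$, the right-hand side is at most $(6+2eq\beta_q)\sqrt L$. By (2.2), this is at most $6\kappa\sqrt L$. $\blacksquare$

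## 4. PROOF OF THEOREM 1

Part (i) is contained in Proposition 1 and (2.5). Proposition 1 also gives $\mathcal F\subset\mathcal L_2(wP)$ and $H_w(t)\le H_\beta(t/2)$. Hence (2.7) holds for every $\sigma>0$, and $\varphi(\sigma)\to0$ as $\sigma\to0$. We prove Theorem 2 and then derive (ii) from (2.7).

### Monotone chaining

*Proof of Theorem 2.* – Put $\delta_k=2^{-k}\sigma$ and $h_k=\sqrt{1+H_w(\delta_k)}$. For each $k\ge0$, cover $\mathcal F$ by $e^{H_w(\delta_k)}$ $\delta_k$-brackets, and assign to each $f$ a bracket $[l_{k,f},u_{k,f}]$ of this cover which contains it. For $k=0$, use the brackets of the statement. Set

$$f_k=\max(l_{0,f},\dots,l_{k,f}).$$

Then $l_f=f_0\le f_1\le\cdots\le f$, and

$$0\le f_{k+1}-f_k\le f-f_k\le u_{k,f}-l_{k,f}.\tag{4.1}$$

For $k\ge1$, the class $\mathcal G_k=\{f_k-f_{k-1}:f\in\mathcal F\}$ therefore consists of nonnegative functions with $\|g\|_w\le\delta_{k-1}$. Each of them is determined by the brackets chosen at levels $0,\dots,k$, so that

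$$\max(1,\log|\mathcal G_k|)\le(h_0+\dots+h_k)^2.$$

Choose $K\ge1$ with $\sqrt n\,\delta_K\le\sigma$. By (4.1) and (2.4), we have $-Z_n(f-f_K)\le\sqrt n\,P(f-f_K)\le\sigma$. Telescoping gives, for all $f\in\mathcal F$,

$$Z_n(l_f)-Z_n(f)\le\sigma+\sum_{k=1}^K\max_{g\in\mathcal G_k}\big(-Z_n(g)\big)=:R_n.$$

By Lemma 2,

$$\mathbb ER_n\le\sigma+6\kappa\sum_{k\ge1}\delta_{k-1}\sum_{j=0}^kh_j\le\sigma+24\kappa\sum_{j\ge0}\delta_jh_j\le49\kappa\varphi(\sigma).$$

The last step uses $\sigma\le\varphi(\sigma)$ and $\delta_jh_j\le2\int_{\delta_{j+1}}^{\delta_j}\sqrt{1+H_w(t)}\,dt$. The same argument, applied to $-\mathcal F$ and the brackets $[-u_f,-l_f]$, provides $R_n'$. $\blacksquare$

### Reduction to a finite class

Fix $\sigma>0$ and brackets as in Theorem 2. Group together the functions which are assigned the same bracket, choose one function in each group, and let $\pi_\sigma f$ be the function chosen in the group of $f$. Put

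$$M_n=\max_{f\in\mathcal F}Z_n(u_f-l_f).$$

Theorem 2 places $Z_n(f)$ and $Z_n(\pi_\sigma f)$ in the same interval, whence

$$\sup_{f\in\mathcal F}|Z_n(f)-Z_n(\pi_\sigma f)|\le M_n+R_n+R_n'.$$

By Proposition 2, $M_n$ converges in law to the maximum of at most $e^{H_w(\sigma)}$ centered Gaussian variables with variances at most $\sigma^2$. By (2.4), $(M_n)$ is bounded in $L^2$, so the expectations converge as well. Thus

$$\lim_{n\to\infty}\mathbb EM_n\le\sigma\sqrt{2H_w(\sigma)}\le2\varphi(\sigma),$$

and consequently

$$\limsup_{n\to\infty}\ \mathbb E^*\sup_{f\in\mathcal F}|Z_n(f)-Z_n(\pi_\sigma f)|\le100\kappa\varphi(\sigma).\tag{4.2}$$

### End of the proof of Theorem 1

The passage from (4.2) and Proposition 2 to (ii) is routine and does not involve mixing. It uses the following results.

* *Dudley's criterion* [Dudley (1967)]. Suppose that the covering numbers $N(t)$ of the index set of a centered Gaussian process, for its $L^2$ pseudometric, satisfy $\int_0^1\sqrt{\log N(t)}\,dt<\infty$. Then the process has a version with bounded paths which are uniformly continuous for that pseudometric.
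* *Skorohod's representation* [Kallenberg (2002), Theorem 4.30]. If random vectors $V_n$ converge in law to $V$, then some probability space carries copies $V_n'$ of $V_n$ and $V'$ of $V$ such that $V_n'\to V'$ a.s.
* *Transfer* [Kallenberg (2002), Theorem 6.10]. Let $X'$ and $Y'$ be random elements of Polish spaces. If $X$ has the law of $X'$, and $U$ is uniform and independent of $X$, then $(X,\psi(X,U))$ has the law of $(X',Y')$ for some measurable $\psi$.

The set $\pi_\sigma\mathcal F$ has at most $e^{H_w(\sigma)}$ points, and $\|f-\pi_\sigma f\|_\Gamma\le\|u_f-l_f\|_w\le\sigma$. Dudley's criterion therefore provides a centered Gaussian process $W$ with covariance $\Gamma$. We regard it as a random element of the separable Banach space of bounded, uniformly continuous functions on the totally bounded space $(\mathcal F,\|\cdot\|_\Gamma)$.

Fix $\sigma$, and let $V_n$ and $V$ be the restrictions of $Z_n$ and $W$ to $\pi_\sigma\mathcal F$. By Proposition 2 and Skorohod's representation, there are copies with $V_n'\to V'$ a.s. On an extension of their probability space, transfer gives a copy $W'$ of $W$ whose restriction is $V'$. A second transfer, using $U$, gives a process $W_{n,\sigma}$ on the original space such that $(V_n,W_{n,\sigma})$ has the law of $(V_n',W')$.

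Thus $W_{n,\sigma}$ is a copy of $W$, and $Z_n-W_{n,\sigma}\to0$ in probability on the finite set $\pi_\sigma\mathcal F$. The triangle inequality and (4.2) yield

$$\limsup_{n\to\infty}\mathbb E^*\Big(1\wedge\sup_{f\in\mathcal F}|Z_n(f)-W_{n,\sigma}(f)|\Big)\le100\kappa\varphi(\sigma)+\mathbb E\Big(1\wedge\sup_{f\in\mathcal F}|W(f)-W(\pi_\sigma f)|\Big).$$

The right-hand side tends to $0$ with $\sigma$, since the paths of $W$ are uniformly continuous. Hence (ii) holds with $Z^{(n)}=W_{n,\sigma_n}$, for a sequence $\sigma_n\in\{1,1/2,1/3,\dots\}$ which tends to $0$ slowly enough. $\blacksquare$

## 5. A WEAKER BRACKETING CONDITION

Section 4 used (2.6) only to obtain (2.7). We have therefore proved the following statement as well.

THEOREM 3. – *Suppose that the strictly stationary sequence $(\xi_i)$ satisfies (2.1), and that $\mathcal F\subset\mathcal L_2(wP)$ satisfies $\int_0^1\sqrt{H_w(t)}\,dt<\infty$. Then the conclusions of Theorem 1 hold, with the bound $\|f\|_\Gamma\le\|f\|_w$ in (i).*

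*Comments.* – This hypothesis is strictly weaker than that of Theorem 1. Take $\xi_i=(\eta_i,\zeta_i)$, where the $\eta_i$ are independent and uniform on $]0,1[$, and $(\zeta_i)$ is an independent stationary two-state Markov chain which changes state with probability $1/4$. Then $\beta_k=2^{-k-1}$ for $k\ge1$.

The weight of Appendix A depends only on the second coordinate here. For functions of the first coordinate, $\|\cdot\|_w$ is thus a multiple of the $\mathcal L_2(P)$-norm, and Theorem 3 asks for exactly Ossiander's condition. By contrast, the square integrable function $x\mapsto x^{-1/2}/\log(e^2/x)$ does not belong to $\mathcal L_{2,\beta}(P)$.

Doukhan, Massart and Rio (1995, Theorem 4) also extend their main theorem in another direction, with local brackets measured in a weak norm. That extension is not treated here.

## 6. APPENDIX

### A. The weighted norm

*Proof of Proposition 1.* – For $k\ge1$, let $P_k$ be the law of $(\xi_0,\xi_k)$, and put $\mu_k=P_k-P\otimes P$. Finite unions of rectangles form an algebra which generates the product $\sigma$-field, so (1.2) gives $|\mu_k|(\mathcal X^2)\le2\beta_k$. Also $|\mu_k|\le P_k+P\otimes P$. The sum of the two marginals of $|\mu_k|$ can therefore be written $4b_k\,dP$, with

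$$0\le b_k\le1,\qquad Pb_k\le\beta_k.$$

For $f\in\mathcal L_2(P)$,

$$\big|\operatorname{Cov}(f(\xi_0),f(\xi_k))\big|\le\int\frac{f(x)^2+f(y)^2}2\,d|\mu_k|(x,y)=2P(b_kf^2).$$

The first inequality of the proposition follows, with

$$w=1+4\sum_{k\ge1}b_k.$$

This function is integrable by (2.1), and we give it the value $1$ on the null set where the series diverges.

For the second inequality, note that $Pf^2=\int_0^1Q_f^2(t)\,dt$ and

$$P(b_kf^2)=\int_0^\infty P\big(b_k\mathbb 1_{f^2>s}\big)\,ds\le\int_0^\infty\min\big(\beta_k,P(f^2>s)\big)\,ds=\int_0^{\beta_k}Q_f^2(t)\,dt.$$

Summing over $k$ and using (2.3), we get $\|f\|_w^2\le4\|f\|_{2,\beta}^2$. $\blacksquare$

### B. Finite-dimensional convergence

*Proof of Proposition 2.* – We use Bernstein's large and small blocks. By linearity and Lévy's continuity theorem, it suffices to show that

$$\mathbb Ee^{\mathrm iZ_n(f)}\longrightarrow e^{-\Gamma(f,f)/2}\qquad\text{for each }f\in\mathcal L_2(wP).$$

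By (2.4) and (2.5), both sides are $1$-Lipschitz in $f$ for $\|\cdot\|_w$. Bounded functions are dense in $\mathcal L_2(wP)$, so we may assume that $|f-Pf|\le M$.

There are positive integers $p=p_n$ and $q=q_n$ such that

$$\frac p{\sqrt n}+\frac qp+\frac{n\beta_q}p\longrightarrow0.$$

Indeed, for $p=\lceil\varepsilon\sqrt n\,\rceil$ and $q=\lceil\varepsilon^2\sqrt n\,\rceil$ this sum tends to $2\varepsilon$ by (2.2), and we let $\varepsilon$ tend to $0$ slowly. In particular $p\to\infty$.

Put $m=\lfloor n/(p+q)\rfloor$, so that $mp/n\to1$. Take $m$ intervals $I_1<\dots<I_m$ of length $p$ in $\{1,\dots,n\}$, separated by gaps of length $q$, and set

$$T_j=\frac1{\sqrt n}\sum_{k\in I_j}\big(f(\xi_k)-Pf\big).$$

By (2.4), the centered variable $Z_n(f)-\sum_jT_j$ has variance at most $(1-mp/n)\|f\|_w^2$, which tends to $0$.

Lemma 1, applied to the pair $(1\pm\cos T_j)/2$ and then to the pair $(1\pm\sin T_j)/2$, gives

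$$\mathbb E\,\big|\mathbb E(e^{\mathrm iT_j}\mid T_1,\dots,T_{j-1})-\mathbb Ee^{\mathrm iT_j}\big|\le4\beta_q.$$

By induction and stationarity,

$$\big|\mathbb Ee^{\mathrm i(T_1+\dots+T_m)}-(\mathbb Ee^{\mathrm iT_1})^m\big|\le4m\beta_q\longrightarrow0.$$

Finally, $T_1$ is centered and $|T_1|\le Mp/\sqrt n\to0$, so that $\mathbb Ee^{\mathrm iT_1}=1-(\tfrac12+o(1))\,\mathbb ET_1^2$. Since $m\,\mathbb ET_1^2=(mp/n)\operatorname{Var}Z_p(f)\to\Gamma(f,f)$, we conclude that $(\mathbb Ee^{\mathrm iT_1})^m\to e^{-\Gamma(f,f)/2}$. $\blacksquare$
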